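# Masked Ensembles: Disagreement Certifies Neural Network Dynamics for Every Training Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Safety filters built on neural network ensembles trust the learned dynamics wherever the members agree. Their guarantees assume that agreement implies accuracy, also at the inputs selected by an optimizer. We show that this implication can be enforced for every architecture and every training algorithm. A *masked ensemble* rotates its labels by a secret orthogonal matrix, adds a secret Gaussian function, and undoes both after training. Under the norm bound used in Gaussian process control, its spread bounds its true error at all inputs simultaneously, with high probability. For $E$ members, $n$ outputs, and $d$ inputs, the certificate holds exactly when $(E-1)n>d$, and its exponent $1-d/((E-1)n)$ is optimal. In particular, three members suffice for a system with fewer actions than states. When training is accurate, logarithmically many members attain the optimal worst-case radius up to a constant. We obtain a predictive safety filter that, with high probability, never violates a constraint, for any agent and without any assumption on the accuracy of the trained networks.

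## 1 Introduction

A predictive safety filter (PSF) accepts an action of a reinforcement learning (RL) agent if a model shows that the system can afterwards return to a safe set (Wabersich & Zeilinger, 2018). Gaussian process (GP) models come with error bounds that make this argument rigorous (Koller et al., 2018). Model-based RL, however, mostly uses neural network ensembles (Lakshminarayanan et al., 2017). Frauenknecht et al. (2026) connect the two in UPSi, a filter whose predicted tubes must stay in a *certain set* where the members agree. Their reachability theorem assumes that the model is unbiased on this set.

This assumption is hard to justify. Members can share a bias, and training can fail. Moreover, the filter *optimizes* over the certain set, so it can find and use a single input at which all members happen to agree on a wrong value.

We address these problems by changing the labels and leaving the training algorithm unrestricted. A Gaussian mask hides from the learner which directions of its output space will be decoded as agreement. The learner therefore cannot place its errors in those directions, even deliberately. In particular,

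- we prove that the spread of a masked ensemble bounds its error uniformly over the state-action space, for every learner and for data collected in closed loop (Theorem 1);
- we show that the required ensemble size and the exponent are sharp, and that the radius is optimal under accurate training (Theorems 2 and 3);
- we derive a PSF that is safe throughout learning, without assuming unbiasedness, consistency, or monotonic improvement of the model (Theorem 5).

## 2 Background

### 2.1 Dynamics Modeling

Let $s\in\mathbb R^n$ be the state and $a\in\mathbb R^{n_{\mathcal A}}$ the action. Write $x=(s,a)\in\mathbb R^d$ with $d=n+n_{\mathcal A}$. The successor state at step $t$ is

$$y_t=\mu(x_t)+w_t,\qquad \|w_t\|\le\bar w, \tag{1}$$

where $w_t$ has mean zero given $x_t$ and the past. The function $\mu$ is unknown and $\bar w>0$ is known. The noise may be heteroscedastic.

An ensemble $\mu_1,\dots,\mu_E$ with $E\ge2$ has mean and *spread*

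$$\bar\mu(x)=\frac1E\sum_{e=1}^E\mu_e(x),\qquad D(x)=\Big(\frac1E\sum_{e=1}^E\|\mu_e(x)-\bar\mu(x)\|^2\Big)^{1/2}.$$

Set $M=En$ and $m=(E-1)n$. Let $J=E^{-1/2}[I_n;\dots;I_n]\in\mathbb R^{M\times n}$, so that $J^\top J=I_n$. The orthogonal projector $\Pi=I_M-JJ^\top$ has rank $m$, and $D=\|\Pi E^{-1/2}(\mu_1;\dots;\mu_E)\|$.

### 2.2 Predictive Safety Filtering

A PSF must keep $(s_t,a_t)$ in a constraint set $\mathbb S\times\mathbb A$. It searches for feedback laws and a tube that contains all states reachable under them, satisfies the constraints, and ends in a terminal set. Among such plans, it prefers one whose first action is close to the agent's proposal. UPSi also requires the tube to lie in the certain set. Its Assumptions 2–4 state that, on this set, the model overestimates the noise, has no bias, and improves monotonically.

## 3 Related Work

Analyses of model-based exploration commonly assume a calibrated model (Curi et al., 2020; As et al., 2025), or accuracy within a certain set (Eisele et al., 2026; Frauenknecht et al., 2026). Calibration is known for linear and kernel regression (Abbasi-Yadkori et al., 2011; Fiedler et al., 2021), for certain approximate GP solvers (Wenger et al., 2022), and for the last layer of a frozen network (Lew et al., 2022; Boca de Giuli et al., 2026). These results use the algebraic form of the estimator. Ataei et al. (2025) bound network errors through Lipschitz constants and distances to stored data. Wainwright (2025) bounds the error of black-box least squares on average over the design.

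Adding random prior functions and label noise to an ensemble is due to Osband et al. (2018). Such ensembles, and random network distillation (Burda et al., 2019), have been related to GP posteriors at infinite width (He et al., 2020; Zanger et al., 2026). The closest result for arbitrary learners is by Ciosek et al. (2020): at a fixed input, the expected squared error in fitting a prior sample is at least the posterior variance. This does not bound the error of a network trained on the real labels. To our knowledge, Theorem 1 is the first bound of that error by the spread of a finite ensemble that holds at all inputs and for all learners.

Several ingredients come from other areas. Hiding a function by adding a GP sample is a privacy mechanism of Hall et al. (2013). Detecting tampering through redundancy and a secret rotation is the idea of quantum authentication codes (Barnum et al., 2002; Aharonov et al., 2010). Confidence sets derived from symmetry appear in Csáji et al. (2015) and Kuchibhotla et al. (2024). The dimension count behind spurious agreement is known for Student random fields (Worsley, 1994). Our Lemma 7 is a quantitative relative, at the endpoint exponent, of the Hölder bounds for random projections of Hunt & Kaloshin (1999).

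## 4 Problem Setting

Let $\mathbb X\supseteq\mathbb S\times\mathbb A$ be a compact convex subset of $\mathbb R^d$ with nonempty interior and diameter $\Delta$. Both of our assumptions concern the environment.

**Assumption 1 (Norm bound).** We know an $\ell$-Lipschitz map $\phi:\mathbb X\to\mathbb R^F$ and numbers $B>0$, $b\ge0$ with the following property. For some unknown $\Theta\in\mathbb R^{n\times F}$ with $\|\Theta\|_{\mathrm F}\le B$, the function $f=\Theta\phi$ satisfies $\sup_{\mathbb X}\|\mu-f\|\le b$.

This covers the usual GP assumption that $\mu$ has norm at most $B$ in a reproducing kernel Hilbert space with a Lipschitz feature map. Projecting that map onto the span of its values on a fine net makes $b$ arbitrarily small and keeps $B$ and $\ell$. The assumption also covers any $\mu$ with known bounds on its size and Lipschitz constant, by taking $\phi$ to be a fine partition of unity. The networks need not use $\phi$.

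**Assumption 2 (Initial controller).** Episodes start in a known set $\mathbb T^0\subseteq\mathbb S$ that is robustly positively invariant for (1) under a known feedback $\pi^0:\mathbb T^0\to\mathbb A$.

From these assumptions, we derive

1. an error certificate for an arbitrarily trained ensemble;
2. the ensemble size that it needs and the radius that it attains; and
3. a filter that stays safe while the ensemble is retrained on its own data.

## 5 Certified Safety Filtering with Masked Ensembles

Sections 5.1–5.3 treat one round of training. They use inputs $x_1,\dots,x_N\in\mathbb X$ and labels that satisfy, for known $\lambda\ge0$ and $\Gamma>0$,

$$\hat y_t=f(x_t)+\sqrt\lambda\,\varepsilon_t,\qquad \Omega:=[\Theta,\varepsilon_1,\dots,\varepsilon_N],\qquad\|\Omega\|_{\mathrm F}\le\Gamma. \tag{2}$$

This condition is deterministic, so the inputs and label errors may be arbitrarily dependent. Section 5.4 obtains it from closed-loop data, and Section 5.5 presents the filter.

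### 5.1 Masked Ensembles and the Error Certificate

Define $\psi(x)=(\phi(x),0)$ and $\psi_t=(\phi(x_t),\sqrt\lambda\,\mathbf e_t)$ in $\mathbb R^{F+N}$, where $\mathbf e_t$ is the $t$-th unit vector. Then $f(x)=\Omega\psi(x)$ and $\hat y_t=\Omega\psi_t$.

**Definition 1 (Masked ensemble).** Fix $\kappa>0$.

1. Draw a *key* $(U,Z)$ independently of the past. Here $U$ is uniform on the orthogonal group $O(M)$, and $Z\in\mathbb R^{M\times(F+N)}$ is independent of $U$ with i.i.d. $\mathcal N(0,\Gamma^2/\kappa^2)$ entries.
2. Give the learner the pairs $(x_t,\tilde y_t)$, where $\tilde y_t=UJ\hat y_t+Z\psi_t$. It returns a Lipschitz function $g:\mathbb X\to\mathbb R^M$.
3. Decode the members as $(\mu_1(x);\dots;\mu_E(x))=\sqrt E\,U^\top\big(g(x)-Z\psi(x)\big)$.

A *learner* is any measurable procedure that uses the masked labels, the entire past, and its own random seed, but has no other access to the key. It may train separate networks or a shared trunk, warm start, or stop early. It may even be an adversary that knows $\mu$.

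Let $\mathcal E(x)=(\frac1E\sum_e\|\mu_e(x)-f(x)\|^2)^{1/2}$ be the true error of the members. Let $L$ be any number, possibly computed after training, with

$$L\ge\Delta\cdot\operatorname{Lip}\big(E^{-1/2}(\mu_1-f;\dots;\mu_E-f)\big). \tag{3}$$

One computable choice is $L=\Delta(\ell_g+\ell\|Z_\phi\|_{\mathrm{op}}+\ell\Gamma)$. Here $Z_\phi$ consists of the first $F$ columns of $Z$, and $\ell_g$ is a Lipschitz bound for $g$, such as the product of its layer norms.

**Theorem 1 (Spread certifies error).** *Let (2) hold and let $m=(E-1)n>d$. For $\delta\in(0,1)$, set*

$$\alpha=\frac dm,\qquad A=\Big(\frac Mm\Big)^{m/2}\Big(\frac Mn\Big)^{n/2},\qquad C=(1+\alpha)(2A)^{1/m}\exp\frac{\big(\kappa+\sqrt{2\log(1/\delta)}\big)^2}{2m},$$

*and define $\Psi(D)=C\,D^{1-\alpha}(D+3L/\alpha)^\alpha$. For every learner, with probability at least $1-\delta$ over the key,*

$$D(x)\le\mathcal E(x)\le\Psi(D(x))\qquad\text{for all }x\in\mathbb X. \tag{4}$$

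*On this event, for all $x\in\mathbb X$,*

$$\|\bar\mu(x)-f(x)\|\le\beta(x):=\sqrt{\Psi(D(x))^2-D(x)^2}.$$

*Proof.* See Appendix A.1. ∎

Since (4) is uniform in $x$, the agent and the optimizer may see the key once training has finished. The architecture enters only through $L^\alpha$.

We have $A\le2^{M/2}\le2^m$, so $C$ is bounded by an absolute constant when $\kappa^2\le m$ and $\log(1/\delta)\le m$. If also $m\ge d\log(3+L/\eta)$ for some $\eta>0$, then (4) gives $\mathcal E\le9C\max\{D,\eta\}$. This is the linear form of calibration usually assumed in model-based RL.

Evaluating the model and its certificate takes one forward pass, one evaluation of $\phi$, and $O(M(F+M))$ further operations. No $N\times N$ or $F\times F$ matrix is formed.

To illustrate the constants, take the dimensions of the drone in Frauenknecht et al. (2026), $n=12$ and $d=16$, with $\kappa=1$ and $\delta=10^{-6}$. The rounded values are as follows.

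| Members $E$ | Exponent $1-\alpha$ | $C$ | $\Psi(D)/D$ at $L/D=10^4$ |
|---|---|---|---|
| 3 | 1/3 | 6.3 | 7900 |
| 5 | 2/3 | 2.8 | 125 |
| 21 | 14/15 | 1.3 | 3.1 |

### 5.2 Required Ensemble Size

The condition $m>d$ reads $E>2+n_{\mathcal A}/n$. Neither this condition nor the exponent can be improved. The next theorem holds for every fixed key, so no other key distribution would help.

**Theorem 2 (Sharpness).** *Let $\mathbb X=[0,1]^d$ and $\lambda=0$, and let the vectors $\phi(x_t)$ span $\mathbb R^F$. Fix $L>0$ and $D_0>0$. In each case below, there is a learner that always satisfies (3) and has the following property. For every key, with probability at least $1/2$ over the learner's seed, some $x\in\mathbb X$ satisfies the stated bounds.*

*(a) If $m\le d$, then $D(x)=0$ and $\|\bar\mu(x)-f(x)\|\ge10^{-5}L/d^2$.*

*(b) If $m>d$ and $\tau:=\big(L/(704M^2D_0)\big)^{\alpha}\ge16$, then $D(x)\le D_0$ and $\|\bar\mu(x)-f(x)\|\ge\tau D_0/64$.*

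*Proof.* See Appendix A.2. ∎

Since $M\le2d/\alpha$, the error in (b) is at least an absolute constant times $D_0^{1-\alpha}(L/d^2)^\alpha$. The logarithmic ensemble size required for linear calibration is therefore also necessary as $L/\eta\to\infty$.

### 5.3 Radius of the Certificate

Let $P$ be the orthogonal projector onto the span of $\psi_1,\dots,\psi_N$, and write $P\psi(x)=\sum_tc_t(x)\psi_t$. Define

$$\sigma(x)=\|(I-P)\psi(x)\|,\qquad g^\circ(x)=\sum_tc_t(x)\tilde y_t .$$

These are the GP posterior standard deviation and the posterior mean of the masked labels, for the kernel $\phi(x)^\top\phi(x')$ and noise variance $\lambda$. They serve as benchmarks and need not be computed.

**Theorem 3 (Optimal radius).** *In the setting of Theorem 1, the following hold.*

*(a) Let $\kappa=\sqrt m$, $\eta>0$, and $m\ge d\log(3+\ell\Delta/\eta)+\log(1/\delta)$. With probability at least $1-\delta$, if the trained model satisfies $d\log(3+L/(\Gamma\eta))\le m$, then*

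$$\beta(x)\le c\,\big(\Gamma\max\{\sigma(x),\eta\}+\|g(x)-g^\circ(x)\|\big)\qquad\text{for all }x\in\mathbb X,$$

*where $c$ is an absolute constant.*

*(b) Let $g=g^\circ$, $\kappa=m^{1/4}$, and $L=\Delta\ell(\Gamma+\|Z\|_{\mathrm F})$. For fixed data, $\delta$, and $x$, we have $\beta(x)\to\Gamma\sigma(x)$ in probability as $E\to\infty$.*

*(c) Fix the inputs and $x$. Suppose that a randomized procedure maps the labels to a ball that contains $f(x)$ with probability at least $1-\delta$ whenever (2) holds. Then, for every $\Omega$ in (2), its radius is at least $(\Gamma^2-\|\Omega\|_{\mathrm F}^2)^{1/2}\sigma(x)$ with probability at least $1-2\delta$.*

*Proof.* See Appendix A.3. ∎

Part (c) is the classical optimal recovery bound (Golomb & Weinberger, 1959). It shows that $\Gamma\sigma(x)$ is the best worst-case radius under (2). By (b), masking asymptotically loses nothing, not even a constant. By (a), inaccurate training adds only a multiple of the local deviation from $g^\circ$.

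### 5.4 Labels from Closed-Loop Data

The raw successors $y_t$ satisfy (2) with $\Gamma^2=2B^2$ and $\lambda=N(\bar w+b)^2/B^2$. This choice gains nothing from averaging the noise. We therefore use one-step forecasts as labels, for example those of the previous ensemble, and check their accuracy afterwards. The check is an online-to-confidence-set conversion (Abbasi-Yadkori et al., 2012) in which a computable duality gap replaces the regret bound.

**Lemma 4 (Label audit).** *Let Assumption 1 hold, and let each $\hat y_t$ be determined by $x_t$ and the past. For $v_1,\dots,v_N\in\mathbb R^n$, define*

$$V_N=\sum_{t\le N}\big(\|y_t-\hat y_t\|^2+\|v_t\|^2-2v_t^\top y_t+2b\|v_t\|\big)+2B\Big\|\sum_{t\le N}v_t\phi(x_t)^\top\Big\|_{\mathrm F},$$

$$R_N=\big(2\max\{V_N,0\}+8\bar w^2\log(1/\delta)\big)^{1/2}+b\sqrt N.$$

*With probability at least $1-\delta$, for all $N$ and all choices of the $v_t$, condition (2) holds with $\lambda=R_N^2/B^2$ and $\Gamma^2=2B^2$.*

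*Proof.* See Appendix A.4. ∎

The audit costs $O(NFn)$ operations and assumes nothing about the quality of the forecasts.

Useful forecasts always exist. Let $\hat y_t=\Theta_t\phi(x_t)$ come from online gradient descent on the squared loss, projected onto $\|\Theta_t\|_{\mathrm F}\le B$, and take $v_t=y_t-\hat y_t$. For $b=0$,

$$V_N=2\max_{\|\Theta'\|_{\mathrm F}\le B}\sum_t\big\langle(\hat y_t-y_t)\phi(x_t)^\top,\Theta_t-\Theta'\big\rangle .$$

This linearized regret is $O(\sqrt N)$ for step sizes of order $t^{-1/2}$ (Zinkevich, 2003), so $\lambda=O(\sqrt N)$. If $N'$ inputs lie within distance $h$ of $x$, averaging their $\psi_t$ gives $\sigma(x)^2\le\ell^2h^2+\lambda/N'$. Thus $\sigma(x)\to0$ whenever every neighborhood of $x$ receives $\omega(\sqrt N)$ visits.

### 5.5 Predictive Safety Filter Formulation

Models $j=1,2,\dots$ are trained at arbitrary stopping times. Their labels are audited by Lemma 4 at level $\delta/2$. Each model uses a fresh key, and its radius $\beta^j$ is computed at level $\delta/(2j(j+1))$. For any tolerance $\eta_j$, define the certain set

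$$\mathbb C^j=\{x\in\mathbb S\times\mathbb A:\ \beta^j(x)+b\le\eta_j\}.$$

As $\beta$ increases with $D$, this is a sublevel set of the spread.

The filter follows the usual backup and terminal set expansion schemes (Wabersich & Zeilinger, 2018; Rosolia & Borrelli, 2018; Frauenknecht et al., 2026). It stores pairs consisting of a set and a feedback, starting with $(\mathbb T^0,\pi^0)$. Let $\mathbb T$ be the union of the stored sets and $\mathbb B$ the unit ball of $\mathbb R^n$. A *plan* of horizon $H\ge1$ consists of sets $\mathcal P_0=\{s_t\},\mathcal P_1,\dots,\mathcal P_H$ and feedbacks $\pi_0,\dots,\pi_{H-1}$ such that $\mathcal P_H\subseteq\mathbb T$ and

$$(s,\pi_i(s))\in\mathbb C^j,\qquad \bar\mu^j(s,\pi_i(s))+(\eta_j+\bar w)\mathbb B\subseteq\mathcal P_{i+1}\qquad\text{for all }i<H,\ s\in\mathcal P_i. \tag{5}$$

These conditions involve only known functions. For a smooth model, the second can be enforced by UPSi's ellipsoidal propagation, using the derivatives of $\bar\mu^j$ and the disturbance ball in (5).

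The solver searches for a plan with small $\|\pi_0(s_t)-a_t^{\mathrm{RL}}\|$, where $a_t^{\mathrm{RL}}$ is the agent's proposal. If it finds one, the filter stores $(\mathcal P_i,\pi_i)_{i<H}$ and applies $a_t=\pi_0(s_t)$. Otherwise, it applies the feedback of the earliest stored set containing $s_t$.

**Theorem 5 (Safe exploration).** *Let Assumptions 1 and 2 hold, and let $E>2+n_{\mathcal A}/n$. For every agent, forecaster, and learner, with probability at least $1-\delta$,*

*(a) $\|\bar\mu^j(x)-\mu(x)\|\le\beta^j(x)+b$ for all $j$ and all $x\in\mathbb X$;*

*(b) every plan's tube contains the true reachable sets under its feedbacks; and*

*(c) the filter always has an action, and $(s_t,a_t)\in\mathbb S\times\mathbb A$ at all times of all episodes.*

*Proof.* See Appendix A.4. ∎

## 6 Conclusion

Masking the labels makes ensemble agreement a certificate of accuracy for every training algorithm. The required ensemble size is set by the input and output dimensions. Poor training makes the resulting filter more conservative but does not weaken its guarantee.

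The results have several limitations. They do not cover unmasked ensembles, where a common offset leaves the spread unchanged. They require a norm bound and a noise bound, and under (2) no certificate can improve on the kernel radius in the worst case. They do not force the agent to explore. Finally, we report no experiments, and it remains to be tested how well standard architectures fit masked labels.

## A Proofs

### A.1 The Error Certificate

In the next two lemmas, $V$ is uniform on $O(M)$.

**Lemma 6 (Agreement at one input; Dasgupta & Gupta, 2003).** *For $r\in\mathbb R^M\setminus\{0\}$ and $\theta>0$, we have $\Pr(\|\Pi Vr\|\le\theta\|r\|)\le A\theta^m$.*

*Proof.* If $\theta^2\ge m/M$, the right side is at least one. Otherwise, the probability equals $\Pr((1-\theta^2)X\le\theta^2Y)$ for independent $X\sim\chi^2_m$ and $Y\sim\chi^2_n$. For $0<t<\theta^{-2}$, the Chernoff bound shows that it is at most

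$$(1+t(1-\theta^2))^{-m/2}(1-t\theta^2)^{-n/2}.$$

The choice $t=(m-M\theta^2)/(M\theta^2(1-\theta^2))$ gives $A\theta^m(1-\theta^2)^{n/2}$. ∎

**Lemma 7 (Agreement at any input).** *Let $m>d$ and $K\ge1$. Let $r:\mathbb X\to\mathbb R^M$ be a fixed function with $\Delta\operatorname{Lip}(r)\le L$, and put $D(x)=\|\Pi Vr(x)\|$. With probability at least $1-A/K$,*

$$\|r(x)\|\le(1+\alpha)K^{1/m}D(x)^{1-\alpha}\big(D(x)+3L/\alpha\big)^\alpha\qquad\text{for all }x\in\mathbb X. \tag{6}$$

*Proof.* Set $\gamma=\alpha/(1+\alpha)$ and $L'=3L/\gamma$, and define

$$\Phi(\rho)=K^{1/m}\rho^{1-\alpha}(\rho+L')^\alpha .$$

The right side of (6) equals $\Phi((1+\alpha)D(x))$. With $p=1+L'/\rho$, the weighted AM–GM inequality gives

$$\Phi'(\rho)=K^{1/m}\big((1-\alpha)p^\alpha+\alpha p^{\alpha-1}\big)\ge1 .$$

Hence $\Phi$ is an increasing bijection of $[0,\infty)$ with a 1-Lipschitz inverse. The function $\rho(x)=\Phi^{-1}(\|r(x)\|)$ is deterministic, and both $\rho$ and $D$ are $(L/\Delta)$-Lipschitz. Consider

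$$Y=\frac1{\operatorname{vol}\mathbb X}\int_{\{\rho>0\}}\mathbf 1\{D(x)\le\rho(x)\}\Big(\frac{\|r(x)\|}{\rho(x)}\Big)^m dx .$$

Lemma 6 gives $\mathbb EY\le A$. By the definition of $\rho$, the weight in the integral equals $K(1+L'/\rho(x))^d$.

Suppose that (6) fails at $x_0$. Then $\rho_0:=\rho(x_0)>(1+\alpha)D(x_0)$, so $\rho_0-D(x_0)>\gamma\rho_0>0$. Let $t=\min\{1,\gamma\rho_0/(2L)\}$, with $t=1$ if $L=0$. By convexity, the set $x_0+t(\mathbb X-x_0)$ lies in $\mathbb X$, and its volume is $t^d\operatorname{vol}\mathbb X$.

On this set, $\rho$ and $D$ differ from their values at $x_0$ by at most $tL\le\gamma\rho_0/2$. Therefore $D(x)<\rho(x)\le3\rho_0/2$ there, and

$$1+\frac{L'}{\rho(x)}\ge1+\frac{2L}{\gamma\rho_0}\ge\frac1t .$$

It follows that $Y\ge t^dKt^{-d}=K$. By Markov's inequality, this has probability at most $A/K$. ∎

**Lemma 8 (The mask hides the rotation).** *Let $\|\Omega\|_{\mathrm F}\le\Gamma$, and let $(U,Z)$ be a key. For every measurable set $\mathcal B$ and every $z\ge0$,*

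$$\Pr\big((U,UJ\Omega+Z)\in\mathcal B\big)\le\exp(\kappa^2/2+\kappa z)\Pr\big((U,Z)\in\mathcal B\big)+\tfrac12\exp(-z^2/2).$$

*Proof.* Given $U$, the two laws are Gaussian with the same covariance. Their means differ by $UJ\Omega$, whose Frobenius norm is $\|\Omega\|_{\mathrm F}$. Under the shifted law, the log-likelihood ratio therefore has distribution $\mathcal N(\kappa_0^2/2,\kappa_0^2)$, where $\kappa_0=\kappa\|\Omega\|_{\mathrm F}/\Gamma\le\kappa$. It exceeds $\kappa^2/2+\kappa z$ with probability at most $\frac12\exp(-z^2/2)$. Splitting $\mathcal B$ according to this event proves the claim. ∎

**Proof of Theorem 1.** Condition on the past and on the learner's seed, which fixes $\Omega$ and the inputs. Let $W=UJ\Omega+Z$. The masked labels are $\tilde y_t=W\psi_t$. Hence $g$ and the residual

$$r_W(x):=g(x)-W\psi(x)$$

depend on the key only through $W$. Since $Z\psi(x)=W\psi(x)-UJf(x)$, decoding gives

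$$E^{-1/2}(\mu_1(x);\dots;\mu_E(x))=Jf(x)+U^\top r_W(x). \tag{7}$$

As $\Pi J=0$, we obtain $\mathcal E=\|r_W\|$ and $D=\|\Pi U^\top r_W\|$. In particular, $D\le\mathcal E$.

Condition (3) says that $L\ge\Delta\operatorname{Lip}(r_W)$. Since $\Psi$ increases with $L$, it suffices to prove (4) for $L=\Delta\operatorname{Lip}(r_W)$, which is a function of $W$.

Put $z=\sqrt{2\log(1/\delta)}$ and $K=2A\exp((\kappa+z)^2/2)$, so that $C=(1+\alpha)K^{1/m}$. Let $\mathcal B$ be the set of pairs $(U,W)$ for which (6) fails with $V=U^\top$ and $r=r_W$. This set is measurable, because both the failure and the Lipschitz constant can be determined on a countable dense subset of $\mathbb X$.

The matrices $U$ and $Z$ are independent. Applying Lemma 7 conditionally on $Z$ therefore gives $\Pr((U,Z)\in\mathcal B)\le A/K$. Lemma 8 then yields

$$\Pr\big((U,W)\in\mathcal B\big)\le\exp(\kappa^2/2+\kappa z)\frac AK+\frac\delta2=\delta .$$

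The bound on the mean follows from the identity $\mathcal E^2=D^2+\|\bar\mu-f\|^2$. ∎

### A.2 Sharpness

**Lemma 9 (Spurious agreement of an affine error).** *Let $q=\min\{d,m\}$, $\rho=1/(8\sqrt M)$, and $0<\theta\le1/2$. Let $p\in\mathbb R^M$ and the columns of $G\in\mathbb R^{M\times q}$ be independent and uniform in the unit ball. With probability at least $4^{-m}(64M)^{-q}\theta^{m-q}$, some $\zeta\in\mathbb R^q$ with $\|\zeta\|\le\rho$ satisfies*

$$\|J^\top(G\zeta+p)\|\ge1/8,\qquad\|\Pi(G\zeta+p)\|\le\theta.$$

*If $q=m$, the second quantity can be taken to be zero.*

*Proof.* Let $\omega_i$ be the volume of the unit ball of $\mathbb R^i$, with $\omega_0=1$. Any one-dimensional orthogonal projection of a column of $G$ has density at most $\omega_{M-1}/\omega_M\le\sqrt M$.

Given the preceding columns of $\Pi G$, choose a unit vector in the range of $\Pi$ that is orthogonal to them. This is possible because $q\le m$. With conditional probability at least $1/2$, the next column has a component of absolute value at least $1/(4\sqrt M)$ along this vector. By Gram–Schmidt, with probability at least $2^{-q}$, the set $S=\{-\Pi G\zeta:\|\zeta\|\le\rho\}$ has $q$-dimensional volume at least $\omega_q(32M)^{-q}$.

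Fix such a $G$. For $\|\zeta\|\le\rho$, we have $\|G\zeta\|\le\sqrt q\,\rho\le1/8$. Consider the vectors $p$ with

$$1/4\le\|J^\top p\|\le1/2,\qquad\Pi p=p'+p'',\quad p'\in S,\quad\|p''\|\le\theta,$$

where $p''$ lies in the orthogonal complement of the range of $\Pi G$ within the range of $\Pi$. These vectors lie in the unit ball, since $1/4+1/64+1/4<1$. Each admits the required $\zeta$, namely the one with $p'=-\Pi G\zeta$. If $q=m$, then $p''=0$.

The volume of this set of vectors is at least

$$\omega_n2^{-n-1}\cdot\omega_q(32M)^{-q}\cdot\omega_{m-q}\theta^{m-q}.$$

The unit ball of $\mathbb R^M$ lies in the product of the three smaller unit balls, so $\omega_M\le\omega_n\omega_q\omega_{m-q}$. The claim follows from $n+1\le2m$. ∎

**Proof of Theorem 2.** The noiseless masked labels determine $W\psi(\cdot)$, because the features span $\mathbb R^F$. The learner returns $g=W\psi+r$, where $r$ is drawn from its seed as follows.

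Divide $\mathbb X$ into $k^d$ cubes of side $1/k$, and draw an independent pair $(G,p)$ from Lemma 9 for each cube. In the cube with center $x_c$, let $\zeta=k(x-x_c)$, let $\zeta'$ be its first $q$ coordinates, and set

$$r(x)=h\,\min\{1,(2-\|\zeta\|/\rho)_+\}\,(G\zeta'+p).$$

The integer $k$ and the amplitude $h$ are chosen below. This function vanishes near the boundary of each cube. On its support, $\|G\zeta'+p\|\le5/4$. Hence

$$\Delta\operatorname{Lip}(r)\le\sqrt d\,hk\Big(\frac5{4\rho}+\sqrt M\Big)=11\sqrt{Md}\,hk. \tag{8}$$

For every fixed $U$, the field $U^\top r$ has the same law as $r$. Suppose that

$$k^d\,4^{-m}(64M)^{-q}\theta^{m-q}\ge1. \tag{9}$$

Then the event of Lemma 9 occurs in some cube with probability at least $1-\exp(-1)>1/2$. By (7), that cube contains a point with $\|\bar\mu-f\|\ge h/8$ and $D\le h\theta$. If $q=m$, then $D=0$ at this point.

*(a)* Here $q=m$. Take $\theta=1/2$, $k=256M$, and $h=L/(11\sqrt{Md}\,k)$. Then (3) and (9) hold. Since $M\le2m\le2d$, we have $h/8\ge10^{-5}L/d^2$.

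*(b)* Here $q=d<M$. Take

$$k_0=4(64M)^\alpha\Big(\frac L{11MD_0}\Big)^{1-\alpha},\qquad k=\lceil k_0\rceil,\qquad h=\frac L{11Mk},\qquad\theta=\frac{D_0}h.$$

Condition (3) follows from (8). Since $\tau\ge16$, we have $k_0\ge1$ and thus $k\le2k_0$. This gives $h\ge\tau D_0/8$ and $\theta\le1/2$. The left side of (9) equals $(k/k_0)^m\ge1$, which completes the proof. ∎

### A.3 Radius

We use the following consequence of Dudley's inequality, Chevet's inequality, and Gaussian concentration (Vershynin, 2018, Theorems 8.1.3, 8.7.1, and 5.2.2). Let $G$ be a standard Gaussian matrix with $m$ rows, and let $T$ be a subset of the unit ball with covering numbers $\mathcal N(T,\epsilon)$. For an absolute constant $c_0$, with probability at least $1-\delta$,

$$\sup_{v\in T}\|Gv\|\le c_0\Big(\sqrt m+\int_0^2\sqrt{\log\mathcal N(T,\epsilon)}\,d\epsilon+\sqrt{\log(1/\delta)}\Big). \tag{10}$$

**Proof of Theorem 3.** We have $g^\circ=WP\psi$ and $\Pi U^\top W=\Pi U^\top Z$. In an orthonormal basis of the range of $\Pi$, the latter matrix is $(\Gamma/\kappa)G$, where $G$ is standard Gaussian with $m$ rows. By (7),

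$$D(x)\le\frac\Gamma\kappa\|G(I-P)\psi(x)\|+\|g(x)-g^\circ(x)\|, \tag{11}$$

with equality if $g=g^\circ$.

*(a)* The map $x\mapsto(I-P)\psi(x)/\max\{\sigma(x),\eta\}$ is the projection of $(I-P)\psi(x)/\eta$ onto the unit ball. It is therefore $(\ell/\eta)$-Lipschitz, and its image $T$ satisfies $\mathcal N(T,\epsilon)\le(1+2\ell\Delta/(\eta\epsilon))^d$. By the assumption on $m$, the right side of (10) is at most $c_1\sqrt m$ for an absolute constant $c_1\ge1$. On that event, (11) gives

$$D(x)\le\bar D(x):=c_1\Gamma\max\{\sigma(x),\eta\}+\|g(x)-g^\circ(x)\|$$

for all $x$. Since $\bar D\ge\Gamma\eta$ and $(3/\alpha)^\alpha\le3$,

$$\beta\le\Psi(\bar D)\le C\bar D\,(3/\alpha)^\alpha\big(1+L/(\Gamma\eta)\big)^\alpha\le9C\bar D .$$

Finally, $C\le8\exp((1+\sqrt2)^2/2)$.

*(b)* The stated $L$ satisfies (3), because $r_W=-W(I-P)\psi$ and $\|W\|_{\mathrm F}\le\Gamma+\|Z\|_{\mathrm F}$. If $\sigma(x)=0$, then $D(x)=\beta(x)=0$.

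Otherwise, (11) and the law of large numbers give $D(x)^2=(1+o_P(1))\,m^{1/2}\Gamma^2\sigma(x)^2$. We also have $L=O_P(m^{1/4})$ and $\log A=O(\log m)$. Thus

$$\log\frac{\Psi(D)^2}{D^2}=2\log C+2\alpha\log\Big(1+\frac{3L}{\alpha D}\Big)=m^{-1/2}+O_P(m^{-3/4}).$$

It follows that $\beta^2=D^2(\Psi(D)^2/D^2-1)\to\Gamma^2\sigma(x)^2$ in probability.

*(c)* Assume $\sigma(x)>0$, and let $u\in\mathbb R^n$ be a unit vector. The matrices

$$\Omega_\pm=\Omega P\pm(\Gamma^2-\|\Omega\|_{\mathrm F}^2)^{1/2}\,u\,\frac{((I-P)\psi(x))^\top}{\sigma(x)}$$

have Frobenius norm at most $\Gamma$ and produce the same labels as $\Omega$. With probability at least $1-2\delta$, the returned ball therefore contains both $\Omega_+\psi(x)$ and $\Omega_-\psi(x)$. These points are at distance $2(\Gamma^2-\|\Omega\|_{\mathrm F}^2)^{1/2}\sigma(x)$. ∎

### A.4 Closed-Loop Guarantees

**Proof of Lemma 4.** Let $u_t=\hat y_t-\mu(x_t)$. By Hoeffding's lemma,

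$$\exp\sum_{t\le N}\Big(\frac{u_t^\top w_t}{2\bar w^2}-\frac{\|u_t\|^2}{8\bar w^2}\Big)$$

is a nonnegative supermartingale that starts at one. By Ville's inequality, with probability at least $1-\delta$, for all $N$,

$$\sum_tu_t^\top w_t\le\tfrac14\sum_t\|u_t\|^2+2\bar w^2\log(1/\delta).$$

Since $\|y_t-\hat y_t\|^2-\|w_t\|^2=\|u_t\|^2-2u_t^\top w_t$, this implies

$$\sum_t\|u_t\|^2\le2\sum_t\big(\|y_t-\hat y_t\|^2-\|w_t\|^2\big)+8\bar w^2\log(1/\delta). \tag{12}$$

For arbitrary $v_t$, we have $\|w_t\|^2\ge2v_t^\top(y_t-\mu(x_t))-\|v_t\|^2$. Assumption 1 gives

$$\sum_tv_t^\top\mu(x_t)\le B\Big\|\sum_tv_t\phi(x_t)^\top\Big\|_{\mathrm F}+b\sum_t\|v_t\|.$$

Hence the sum on the right of (12) is at most $V_N$. The triangle inequality yields $\sum_t\|\hat y_t-f(x_t)\|^2\le R_N^2$. With $\lambda=R_N^2/B^2$, this says that $\sum_t\|\varepsilon_t\|^2\le B^2$, and so $\|\Omega\|_{\mathrm F}^2\le2B^2$. ∎

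**Proof of Theorem 5.** Stop the process if the state ever leaves $\mathbb T$. Until then the filter has an action. Moreover, $x_t\in\mathbb S\times\mathbb A\subseteq\mathbb X$, because every stored pair satisfies the constraints by construction.

By Lemma 4, with probability at least $1-\delta/2$, condition (2) holds at every training time. Whether it holds for model $j$ is determined before the $j$-th key is drawn. Theorem 1, applied conditionally on the past, shows that the probability that (2) holds and (4) fails for model $j$ is at most $\delta/(2j(j+1))$. These bounds sum to at most $\delta/2$. Together with $\|\mu-f\|\le b$, this proves that (a) holds with probability at least $1-\delta$. We argue on this event.

For $x\in\mathbb C^j$ and $\|w\|\le\bar w$, we have $\|\mu(x)+w-\bar\mu^j(x)\|\le\eta_j+\bar w$. By (5), each $\pi_i$ therefore steers $\mathcal P_i$ into $\mathcal P_{i+1}$ under the true dynamics. This proves (b).

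These inclusions concern the true system, so they remain valid after the model is replaced. Each plan ends in $\mathbb T$, the set $\mathbb T$ never shrinks, and $\mathbb T^0$ is invariant under $\pi^0$. Thus every stored feedback steers its own set into $\mathbb T$. The filter always applies a stored feedback at a state in its set, and episodes start in $\mathbb T^0$. By induction, the state never leaves $\mathbb T$, which proves (c). ∎
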